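\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}\newcommand{\Z}{\mathbb Z}
\newcommand{\ind}{\mathbf 1}\newcommand{\dd}{\mathrm d}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\wick}[1]{{:}#1{:}}
\newcommand{\eps}{\varepsilon}\newcommand{\op}{o_{\Pp}}
\newcommand{\cB}{\mathcal B_r}\newcommand{\cD}{\mathcal D_r}\newcommand{\cC}{\mathcal C}
\newcommand{\Vs}{V^\star}\newcommand{\qs}{q^\star}

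\title{The Efficiency Bound for Quantiles under Finite Memory\\and Exact Score-Inversion Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a stationary stream with finite memory, the sample quantile, averaged quantile SGD and score inversion share one limiting variance, which is set by the long-run variance $\Omega$ of the quantile score. We show that this benchmark is not the optimum when the memory is known. Products of a function of the past and a function of the future act as control variates, and removing them leaves a variance $\Vs\le\Omega$. The inequality is strict for every dependent Gaussian copula at its true memory, and $\Vs$ can vanish even when the scores are independent. We prove that $\Vs$ is the semiparametric efficiency bound at Gaussian copulas with positive spectrum, at moving sums, and on a dense class of nonlinear streams. At every stream it is the sharp information bound for unbiased estimation of the distribution function. A single rank-based interval attains the corresponding length at every stream with a regular marginal. It needs no density estimate and no moments, and its coverage equals the nominal level exactly at every sample size.
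\end{abstract}

\section{Introduction}
A population quantile of a stationary stream can be estimated by the sample quantile, by averaged stochastic gradient descent (SGD), or by inverting tests based on the indicator score. Under finite memory, all three lead to the limiting variance $\Omega/h^2$, where $\Omega$ is the long-run variance of the score and $h$ is the density at the quantile. \citet{li2026} construct a density-free interval with first-order length $2z\sqrt\Omega/(h\sqrt n)$, where $z$ is the normal critical value. This matches an oracle that is told $\Omega$ and $h$. Their coverage error is of order $n^{-1/2}$. We ask whether the finite-memory model permits a shorter interval, and whether its coverage has to be approximate.

A small example shows what $\Omega$ misses. Let $\eps_t$ be independent random signs, let $U_t$ be independent uniform variables on $(0,1)$, and put
\begin{equation}\label{eq:example}
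X_t=\eps_{t-1}\eps_t\,\{U_t+\ind(\eps_t=1)\}/2.
\end{equation}
The marginal law is uniform on $(-1,1)$ and the signs of the $X_t$ are independent. The median score therefore has the same law as for independent data. However, $X_0$ reveals $\eps_0$ and $X_2$ reveals $\eps_1$, so the sign of $X_1$ is a product $f(X_0)g(X_2)$ with $\E f=\E g=0$. If observations two steps apart are known to be independent, the mean of this product is $\E f\,\E g$, which can be estimated with error of order $1/n$. As a result, the median can be estimated faster than $n^{-1/2}$.

In general only part of the score can be removed in this way. The main difficulty is to prove that nothing more can be removed. Finite memory imposes infinitely many nonlinear restrictions, and a least favorable submodel has to satisfy all of them while remaining stationary.

\paragraph{Contributions.}
\begin{itemize}\setlength{\itemsep}{1pt}
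\item \emph{Efficiency bound.} We identify a variance $\Vs$ and prove the local asymptotic minimax bound $\Vs/h^2$ for three classes of streams, one of which is dense (Theorem~\ref{thm:lam}).
\item \emph{A bound at every stream.} For unbiased estimators of the distribution function, $\Vs$ gives a finite-sample information inequality. It is asymptotically sharp and requires no regularity (Theorem~\ref{thm:unbiased}).
\item \emph{Size of the gain.} We characterize when $\Vs<\Omega$ and compute $\Vs$ for moving sums. The ratio $\Vs/\Omega$ can be arbitrarily small (Proposition~\ref{prop:gain}).
\item \emph{Exact and efficient inference.} One rank-based interval has zero coverage error and first-order length $2z\sqrt{\Vs}/(h\sqrt n)$ (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Related work}
\paragraph{Quantile inference under dependence.}
The limit $\Omega/h^2$ for finitely dependent data goes back to \citet{sen1968}. \citet{lahiri2009} give a Berry--Esseen rate under mixing, and \citet{shao2010} avoids variance estimation by self-normalization. Our starting point is \citet{li2026}. Their Theorem~5 and Corollary~9 establish the coverage and length quoted above when the lag window covers the memory, and their Remark~6 shows that the coverage rate is sharp for their interval. We keep their principle of testing fixed candidates, and change the score and its calibration.

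\paragraph{Efficiency for time series.}
Empirical estimators are efficient for unrestricted Markov chains \citep{penev1991,greenwood1995}. They can be inefficient in Gaussian moving averages \citep{porat1987}, and \citet{schick2004} improve them in invertible linear processes by U-statistics of estimated innovations. Those improvements assume the form of the filter, whereas we assume only the range of dependence. Moment restrictions are a classical source of control variates \citep{hansen1982}. A recent preprint obtains the efficiency bound for time-series moment restrictions by embedding block laws in regenerative processes \citep{moment2026}. Such an embedding does not in general preserve finite memory. We know of no earlier efficiency bound for the nonparametric finite-memory model.

\paragraph{Finitely dependent laws.}
Not every one-dependent process is a function of two consecutive independent innovations \citep{aaronson1989}. That paper and \citet{drton2008} parametrize independence models by moments over connected sets, and we use the same idea. Our treatment of unbiased estimators extends the polynomial argument of \citet{halmos1946}. The signed decoders in Appendix~\ref{app:finite} are related to the observable representations of hidden Markov models \citep{hsu2012}.

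\paragraph{Calibration by hedging.}
Gaussian probabilities can be reproduced by discrete hedging strategies \citep{shafer2001}, and bets aimed at a fixed target give short intervals for bounded independent means \citep{voracek2025}. We use a version of this idea that is monotone in the candidate quantile.

\section{Setting and assumptions}
Fix $r\ge2$ and put $m=r-1$. Let $\cD$ be the set of laws of stationary real sequences for which $(X_s)_{s\le0}$ and $(X_s)_{s\ge r}$ are independent. Let $\cB\subset\cD$ be the model of \citet{li2026}, in which $X_t=G(\eps_{t-m},\ldots,\eps_t)$ for some measurable $G$ and i.i.d.\ innovations $\eps_t$. Our interval is valid on $\cD$, and our lower bounds use only alternatives in $\cB$.

A \emph{representation} of a law consists of i.i.d.\ $\eps_t$ and a kernel $K$ such that, given $\eps$, the $X_t$ are independent with laws $K(\cdot\mid H_t)$, where $H_t=(\eps_{t-m},\ldots,\eps_t)$. A law has a representation exactly when it lies in $\cB$. Indeed, $K$ may be degenerate, and its randomization at time $t$ can be absorbed into $\eps_t$.

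Let $P$ be the true law and $F$ its marginal distribution function. Fix $\tau\in(0,1)$. We write $\Phi$ and $\phi$ for the standard normal distribution function and density, and $z_p=\Phi^{-1}(p)$.

\begin{assumption}[Known finite memory]\label{as:memory}
$P\in\cD$ for a known $r$, and $F(\qs)=\tau$.
\end{assumption}
\begin{assumption}[Marginal regularity]\label{as:marginal}
$F$ is continuous, and it is differentiable at $\qs$ with $h=F'(\qs)>0$.
\end{assumption}
\begin{assumption}[Structure of the true stream]\label{as:structure}
One of the following holds.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(a)] \emph{Gaussian copula.} $X_t=\chi(W_t)$, where $\chi$ is continuous and strictly increasing and $W$ is a standardized stationary Gaussian sequence with a strictly positive spectral density.
\item[(b)] \emph{Two-sided invertibility.} $X_t=G(H_t)$, and $\eps_0$ is almost surely a function of $(X_s)_{s\le0}$ and also a function of $(X_s)_{s\ge m}$.
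\item[(c)] \emph{Noisy finite state.} $P$ has a representation in which $\eps_t$ takes finitely many values, each with positive probability, and $K(\dd x\mid y)=k(x\mid y)F(\dd x)$. Here $\inf k>0$ and the functions $k(\cdot\mid y)$ are linearly independent in $L^2(F)$.
\end{enumerate}
\end{assumption}

Assumption~\ref{as:structure} enters only the minimax lower bound, and our procedure does not use it. Case~(c) includes $X_t=G(H_t)+sZ_t$ with finitely valued innovations, injective $G$, independent logistic $Z_t$ and $s>0$. Such streams are weakly dense in $\cB$: discretize the innovations, perturb $G$ to make it injective, and take $s$ small.

\section{The efficiency bound}
Call a variable \emph{local} if it is square integrable and depends on finitely many coordinates. Write $a_{[t]}$ for $a$ shifted by $t$ time steps. For centered local variables put
\[
\ip ab=\sum_{t\in\Z}\E(a\,b_{[t]}),\qquad \norm a^2=\ip aa=\lim_{n\to\infty}\frac1n\Var\Big(\sum_{t=1}^na_{[t]}\Big).
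\]
The target score is $\psi_t=\ind(X_t\le\qs)-\tau$. We write $\psi=\psi_0$, so that $\Omega=\norm\psi^2$. Let $\cC$ be the linear span of the products
\begin{equation}\label{eq:product}
f(X_{t-k},\ldots,X_t)\,g(X_{t+r},\ldots,X_{t+r+k}),\qquad t\in\Z,\ k\ge0,
\end{equation}
where $f$ and $g$ are bounded and centered under $P$. Define
\begin{equation}\label{eq:V}
\Vs=\inf_{c\in\cC}\norm{\psi-c}^2.
\end{equation}
Like $\Omega$, this quantity is unchanged by time reversal and by strictly increasing transformations. Unlike $\Omega$, it is not determined by the law of the score sequence, as \eqref{eq:example} shows.

\begin{theorem}[Local asymptotic minimax bound]\label{thm:lam}
Under Assumptions~\ref{as:memory}--\ref{as:structure}, let $0\le V<\Vs$. There is a family $(P_u)\subset\cB$ with $P_0=P$ and $\tau$-quantiles $\qs_u$ that has the following two properties. The law of $X_1,\ldots,X_n$ under $P_{u_n}$ is contiguous to its law under $P$ whenever $u_n=O(n^{-1/2})$. For all estimators $T_n$, possibly randomized, and every bounded, nondecreasing, left-continuous loss $L\ge0$,
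\begin{equation}\label{eq:lam}
\lim_{C\to\infty}\liminf_{n\to\infty}\sup_{|u|\le C/\sqrt n}\E_{P_u}L\big(\sqrt n\,|T_n-\qs_u|\big)\ \ge\ \E L\big(|N(0,V/h^2)|\big).
\end{equation}
\end{theorem}
Theorem~\ref{thm:exact} gives an estimator with limit $N(0,\Vs/h^2)$ along every contiguous sequence in $\cD$. At these streams, $\Vs/h^2$ is therefore the efficiency bound in both $\cB$ and $\cD$.

The bound also applies to intervals. Suppose an interval has asymptotic coverage at least $1-\alpha$ along contiguous sequences, and length at most $2\ell/\sqrt n$ with probability tending to one under $P$. Applying \eqref{eq:lam} to its midpoint with $L(x)=\ind(x>\ell)$ gives $\ell\ge z_{1-\alpha/2}\sqrt{\Vs}/h$.

\paragraph{Mechanism.}
Call a finite set of times a \emph{chain} if consecutive elements differ by at most $m$. We perturb the observations along a chain and let consecutive ones share a hidden random sign. Averaging over the signs removes every incomplete copy of the chain. This produces interactions of any length without increasing the memory (Appendix~\ref{app:submodels}). It remains to show that these perturbations reach the least favorable direction. In case~(c) we solve the problem on a long finite block, and attach the solution to the rest of the stream by decoding the innovations at its two ends. The decoder has signed weights, but it preserves $P$ and all the linearized independence restrictions, at a negligible cost in information (Appendix~\ref{app:lam}).

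\begin{theorem}[Information inequality at every stream]\label{thm:unbiased}
Under Assumption~\ref{as:memory} alone, hold $\qs$ fixed. Let $T$ be a bounded function of $X_1,\ldots,X_n$ with $\E_QT=Q(X_1\le\qs)$ for every $Q\in\cB$. Then
\[
\Var_P(T)\ge\frac{\Vs}{n+m}.
\]
Moreover, $n\inf_T\Var_P(T)\to\Vs$, where the infimum is over all such $T$.
\end{theorem}
The proof shows that every bounded unbiased estimator of zero is a limit of elements of $\cC$ in the seminorm $\norm\cdot$ (Appendix~\ref{app:unbiased}).

\subsection{Size of the gain}
\begin{proposition}[Strict gain and closed forms]\label{prop:gain}
Let Assumption~\ref{as:memory} hold.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item[(i)] $\Vs<\Omega$ if and only if $\E\{f\cdot(\psi_1+\cdots+\psi_m)\cdot g\}\ne0$ for some $f,g$ as in \eqref{eq:product} with $t=0$. This holds at every $\tau$ for every Gaussian copula whose latent correlation at lag $m$ is nonzero.
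\item[(ii)] Under Assumption~\ref{as:structure}(b), $\Vs=\Var\big\{\sum_{j=0}^m\E(\psi_j\mid\eps_0)\big\}$.
\item[(iii)] Let $X_t=\chi(\sum_{j=0}^m\theta_j\eps_{t-j})$ with $\chi$ strictly increasing and centered square-integrable innovations. Suppose $\theta_m\ne0$ and all zeros of $\sum_j\theta_jx^j$ lie on the unit circle. Then Assumption~\ref{as:structure}(b) holds. For standard normal innovations and $\sum_j\theta_j^2=1$,
\[
\Vs=\sum_{j,k=0}^m\{\Phi_2(z_\tau,z_\tau;\theta_j\theta_k)-\tau^2\},
\]
where $\Phi_2(\cdot,\cdot;\rho)$ is the bivariate standard normal distribution function with correlation $\rho$. If in addition the $\theta_j$ are equal, then $\Vs/\Omega\to0$ as $\tau\to0$.
\end{enumerate}
\end{proposition}
The variance in (ii) is that of the U-statistic available to someone who knows $G$ and observes the innovations. For these streams, knowing the memory is as informative as knowing the filter. Part~(iii) covers the equal-coefficient moving averages in the interval experiments of \citet{li2026}. Table~\ref{tab:gain} evaluates the formulas.

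\begin{table}[ht]
\centering\small
\caption{The benchmark and the efficiency bound for $r=2$, computed from the formulas. The last column is the ratio of first-order interval lengths.}\label{tab:gain}
\begin{tabular}{lcccc}
\toprule
Stream & $\tau$ & $\Omega$ & $\Vs$ & $\sqrt{\Vs/\Omega}$\\
\midrule
$\chi(\eps_t+\eps_{t-1})$, Gaussian & $.5$ & $5/12$ & $1/3$ & $.89$\\
$\chi(\eps_t+\eps_{t-1})$, Gaussian & $.25$ & $.303$ & $.231$ & $.87$\\
$\chi(\eps_t-\eps_{t-1})$, Gaussian & $.5$ & $1/12$ & $0$ & $0$\\
Example \eqref{eq:example} & $.5$ & $1/4$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{table}

\section{Exact score inversion}\label{sec:method}
\subsection{Controlled block scores}
Put $B=\lceil\log n\rceil$, $d=\lceil(\log\log n)^{1/3}\rceil$ and $\kappa=(\log n)^{1/3}$. The first $\lceil\sqrt n\rceil$ observations form a pilot. Divide the rest into blocks of length $B$, discarding $m$ observations before each block. The first $\lceil\sqrt n\rceil$ blocks are used for training and the remaining $J$ for testing. Thus $JB/n\to1$.

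The pilot's empirical quantiles at the levels $i/2^d$ divide $\R$ into $2^d$ cells. Let $X_t^-$ list the cells of $X_{t-d+1},\ldots,X_t$, and let $X_t^+$ list those of $X_{t+r},\ldots,X_{t+r+d-1}$. For a given block, let $\mathcal T$ be the set of $t$ for which both lists lie in the block, and let $\mathcal P=\{(s,t)\in\mathcal T^2:|s-t|\ge2d+2r\}$. For an array $\beta$ indexed by pairs of lists, define
\begin{equation}\label{eq:control}
C(\beta)=\sum_{t\in\mathcal T}\beta(X_t^-,X_t^+)-\frac{|\mathcal T|}{|\mathcal P|}\sum_{(s,t)\in\mathcal P}\beta(X_s^-,X_t^+).
\end{equation}
Given the cells, the two arguments of $\beta$ are independent in every term. Hence $C(\beta)$ has mean exactly zero under every law in $\cD$.

Let $\widetilde q$ be the pilot's $\tau$-quantile. Choose $\widehat\beta$ to minimize the training average of
\[
\Big[\sum_{t\in\text{block}}\{\ind(X_t\le\widetilde q)-\tau\}-C(\beta)\Big]^2
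\]
subject to $\max|\beta|\le d$, and let $\widehat s^{\,2}$ be one plus the minimum. The score of test block $j$ at a candidate $q$ is
\begin{equation}\label{eq:blockscore}
Y_j(q)=\frac1{\widehat s}\Big[\sum_{t\in\text{block }j}\{\ind(X_t\le q)-\tau\}-C_j(\widehat\beta)+\omega_j\Big].
\end{equation}
The $\omega_j$ are independent random signs, which keep the variance positive. Each $Y_j$ is nondecreasing in $q$, and $|Y_j|\le4dB$.

\subsection{Calibration, coverage and length}
Put $N=(1+1/\kappa)J$ and $\Lambda(a)=\min\{\phi(\Phi^{-1}(a)),\kappa a,\kappa(1-a)\}$. For $p\in(0,1)$ run
\begin{equation}\label{eq:hedge}
M_0(q)=1-p,\qquad M_j(q)=M_{j-1}(q)+\frac{\Lambda(M_{j-1}(q))}{\sqrt{N-j+1}}\,Y_j(q),\qquad j=1,\ldots,J.
\end{equation}
Using one independent uniform variable $U$ for all $p$, set
\[
\widehat q_p=\inf\{q:M_J(q)\ge U\}\in[-\infty,\infty].
\]
We require that $J\ge1$, that $\mathcal P$ be nonempty and that $4dB\kappa^{3/2}\le\sqrt J$. These conditions fail for finitely many $n$, depending only on $r$, and for those $n$ we put $M_J\equiv1-p$. Every finite $\widehat q_p$ is an observation, and the procedure uses the data only through comparisons.

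\begin{theorem}[Exact coverage at the efficient length]\label{thm:exact}
Under Assumption~\ref{as:memory}, $\Pp(\qs<\widehat q_p)=p$ for all $n$ and $p$, and for every $\alpha\in(0,1)$,
\[
\Pp\big(\widehat q_{\alpha/2}\le\qs<\widehat q_{1-\alpha/2}\big)=1-\alpha.
\]
If Assumption~\ref{as:marginal} also holds, then
\begin{equation}\label{eq:length}
\widehat q_p=\widehat q_{1/2}+\frac{z_p\sqrt{\Vs}}{h\sqrt n}+\op(n^{-1/2}).
\end{equation}
In that case let $Q_n\in\cD$ satisfy $Q_n(X_1\le\qs_n)=\tau$, and let the law of $X_1,\ldots,X_n$ under $Q_n$ be contiguous to its law under $P$. Then $\sqrt n(\widehat q_{1/2}-\qs_n)\Rightarrow N(0,\Vs/h^2)$ under $Q_n$.
\end{theorem}
At the true quantile, \eqref{eq:hedge} is a martingale with values in $[0,1]$, however poor $\widehat\beta$ and $\widehat s$ may be. Estimation error can therefore affect the length but not the coverage (Appendix~\ref{app:exact}).

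\section{Discussion}
A known finite memory carries information about the marginal law, and score autocovariances do not measure it. The projection \eqref{eq:V} does, and an interval with exact coverage can use all of this projection.

Three limitations remain. First, outside Assumption~\ref{as:structure} we prove that $\Vs$ is attainable and that unbiased estimators of $F(\qs)$ cannot beat it. We do not prove the minimax bound there. Second, the gain depends on knowing the memory closely, as one does for overlapping windows of independent inputs. If $m$ is at least twice the true dependence range, Proposition~\ref{prop:gain}(i) gives $\Vs=\Omega$, although coverage remains exact. Third, the tuning in Section~\ref{sec:method} is chosen for the proof. We give no rate in \eqref{eq:length} and report no simulations, so the gain at practical sample sizes is still to be determined.

\appendix
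\section*{Roadmap and notation}
Appendix~\ref{app:gain} records the basic properties of the seminorm and proves Proposition~\ref{prop:gain}. Appendix~\ref{app:submodels} constructs the submodels. Appendices~\ref{app:lam} and \ref{app:unbiased} use them to prove Theorems~\ref{thm:lam} and \ref{thm:unbiased}. Appendix~\ref{app:exact} proves Theorem~\ref{thm:exact}. We write $X_A=(X_t)_{t\in A}$, intervals of times consist of integers, and $\norm\cdot_2$ is the ordinary $L^2$ norm.

\section{The long-run seminorm and the size of the gain}\label{app:gain}
Suppose a centered local variable $a$ is uncorrelated with its shifts by nonzero multiples of $\ell$. Splitting $\sum_ta_{[t]}$ into residue classes modulo $\ell$ and applying Minkowski's inequality gives
\begin{equation}\label{eq:window}
\norm a^2\le\ell\,\E a^2.
\end{equation}
For a function of $k$ consecutive observations we may take $\ell=k+m$. In particular, $L^2$ convergence on a fixed window implies convergence in $\norm\cdot$.

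Write $a\approx b$ if $a-b$ is a $\norm\cdot$-limit of elements of $\cC$. We use three facts.
\begin{itemize}\setlength{\itemsep}{0pt}
\item $a\approx a_{[t]}$, because the difference has seminorm zero.
\item If $a\approx\lambda\psi$, then $\norm a^2\ge\lambda^2\Vs$.
\item If $a$ is a local function of $(X_s)_{s\le t}$ and $(X_s)_{s\ge t+r}$ with conditional mean zero given either group, then $a\approx0$. Indeed, the groups are independent, so $a$ is an $L^2$ limit of sums of products \eqref{eq:product} on a fixed window.
\end{itemize}

\begin{proof}[Proof of Proposition~\ref{prop:gain}]
(i) The infimum in \eqref{eq:V} is below $\Omega$ exactly when $\ip\psi{fg}\ne0$ for some product with $t=0$. For $j\le0$ the factor $g$ is independent of $(f,\psi_j)$, and for $j\ge r$ the factor $f$ is independent of $(\psi_j,g)$. Only $j=1,\ldots,m$ contribute, which gives the criterion.

For a Gaussian copula with latent correlation $\rho\ne0$ at lag $m$, take $f=e^{xW_0-x^2/2}-1$ and $g=e^{xW_{2m}-x^2/2}-1$. Then $fg\approx0$ and only $j=m$ contributes. Exponential tilting shifts the mean of $W_m$, so
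\[
\E(f\psi_mg)=\Phi(z_\tau-2x\rho)-2\Phi(z_\tau-x\rho)+\tau.
\]
This tends to $\tau>0$ as $x\rho\to\infty$.

(ii) Put $w=\sum_{j=0}^m\E(\psi_j\mid\eps_0)$, so that $\ip w\psi=\norm w^2=\E w^2$. In \eqref{eq:product}, $f$ depends on the innovations up to time $t$ and $g$ on those after $t$. One of the two is independent of $w$ and of the other factor jointly, so $\ip wc=0$ for $c\in\cC$. Cauchy--Schwarz gives $\Vs\ge\E w^2$.

Conversely, take the Hoeffding decomposition of $\psi$ in $\eps_{-m},\ldots,\eps_0$. Its first-order terms sum to $w$ after shifting. Each higher-order term is an $L^2$ limit of sums of products $f(\eps_{[-m,t]})g(\eps_{[t+1,0]})$ with bounded centered factors. It suffices to show that such a product is $\approx0$. Put $f'=\E(f\mid X_{[t-k',t]})$ and $g'=\E(g\mid X_{[t+r,t+r+k]})$, so that $f'g'\in\cC$. Shifts of $f(g-g')$ by multiples of $r$ are uncorrelated, because the earlier copy of $f$ is independent of all other factors. Similarly, shifts of $(f-f')g'$ by multiples of $k+r$ are uncorrelated, because of the later copy of $g'$. By \eqref{eq:window},
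\[
\norm{fg-f'g'}\le\sqrt r\,\norm f_2\norm{g-g'}_2+\sqrt{k+r}\,\norm{f-f'}_2\norm g_2.
\]
Let $k'\to\infty$ and then $k\to\infty$. Two-sided invertibility and martingale convergence make both terms vanish. Hence $\psi\approx w$, and $\Vs\le\E w^2$.

(iii) A polynomial with no zeros in the open unit disc is outer, so its polynomial multiples are dense in the Hardy space $H^2$. Thus $\eps_0$ lies in the closed linear span of $\chi^{-1}(X_s)$, $s\le0$. The reversed polynomial is also outer, which gives the same statement for $s\ge m$. In the Gaussian case, $\E(\psi_j\mid\eps_0)$ and $\E(\psi_k\mid\eps_0)$ have covariance $\Phi_2(z_\tau,z_\tau;\theta_j\theta_k)-\tau^2$, and (ii) gives the formula. For equal coefficients all score autocovariances are nonnegative, so $\Omega\ge\tau(1-\tau)$. On the other hand, $\Vs\le r^2\Phi_2(z_\tau,z_\tau;1/r)\le r^2\Phi(z_\tau\sqrt{2r/(r+1)})=o(\tau)$.
\end{proof}

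\section{Submodels that preserve the memory}\label{app:submodels}
Fix a representation of $P$. In this appendix and the next, local variables may depend on both $\eps$ and $X$. An \emph{innovation score} is a bounded centered function of one innovation. A \emph{chain score} is a product $\prod_{t\in A}\varphi_t(X_t,H_t)$, where $A$ is a chain and each $\varphi_t$ is bounded with $\E\{\varphi_t(X_t,H_t)\mid H_t\}=0$.

\subsection{Hidden signs}
\begin{lemma}[Chain perturbations]\label{lem:chain}
Let $w$ be an innovation score and let $\sigma_1,\ldots,\sigma_k$ be chain scores on chains $A_1,\ldots,A_k$. For $u=(u_0,\ldots,u_k)$ near zero there is a joint law of $(\eps,X)$, with $X$-marginal $P_u\in\cB$, under which $(\eps_{[1-m,M]},X_{[1,M]})$ has density
\begin{equation}\label{eq:expansion}
\prod_{s=1-m}^M\{1+u_0w(\eps_s)\}\ \sum_{\mathcal A}\ \prod_{(i,t)\in\mathcal A}u_i\,(\sigma_i)_{[t]}
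\end{equation}
relative to the original law, for every $M$. The sum is over all collections $\mathcal A$ for which the sets $A_i+t$ are pairwise disjoint and contained in $[1,M]$.
\end{lemma}
\begin{proof}
Write $A_i=\{t_{i1}<\cdots<t_{ip_i}\}$, with factors $\varphi_{ij}$ and gaps $\delta_{ij}=t_{ij}-t_{i,j-1}\in[1,m]$. Tilt the law of each $\eps_s$ by $1+u_0w$. Append to $\eps_s$ independent random signs $\zeta_s^{i,j}$, $1\le j<p_i$, and read $\zeta^{i,0}$ and $\zeta^{i,p_i}$ as $1$. Draw $X_s$ from $K(\dd x\mid H_s)$ multiplied by
\begin{equation}\label{eq:emission}
1+\sum_{i=1}^k\sum_{j=1}^{p_i}\lambda_{ij}\,\zeta^{i,j-1}_{s-\delta_{ij}}\,\zeta^{i,j}_s\,\varphi_{ij}(x,H_s),
\qquad\lambda_{i1}=u_i\lambda^{1-p_i},\quad\lambda_{ij}=\lambda\ \ (j\ge2).
\end{equation}
Choose $\lambda>0$ so small that \eqref{eq:emission} lies in $[1/2,3/2]$ for small $u$. This defines a probability kernel that uses only the enlarged innovations at times $s-m,\ldots,s$. Hence $P_u\in\cB$.

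Expand the product of \eqref{eq:emission} over $s\in[1,M]$, choosing one term at each site. The sign $\zeta_s^{i,j}$ occurs only in term $(i,j)$ at site $s$ and in term $(i,j+1)$ at site $s+\delta_{i,j+1}$. A monomial survives averaging over the signs exactly when these two terms are always chosen together. Its nonconstant terms then form disjoint complete translates of the chains, and each translate of $A_i$ has coefficient $u_i$.
\end{proof}

\subsection{From a score to a minimax bound}
Let $\mathcal R$ consist of the $L^2$ limits, on a fixed window, of finite sums of innovation and chain scores. Call two centered local variables $\sigma,\sigma'$ \emph{equivalent} if, for some $D$,
\[
\E\{\sigma-\sigma'\mid X,\ (\eps_s)_{|s|>D}\}=0.
\]
Equivalent variables have the same inner product with $\psi$, but they may have very different seminorms.

We use the local asymptotic minimax theorem in the following form \citep[Theorem~3.11.5]{vdvw1996}. Suppose the log-likelihood ratio of $u=x/\sqrt n$ against $u=0$ is $x\Delta_n-x^2\mathcal I/2+\op(1)$ for each $x$, where $\Delta_n\Rightarrow N(0,\mathcal I)$ and $\mathcal I>0$. Suppose the estimand has derivative $\dot q$ at $u=0$. Then \eqref{eq:lam} holds with $\dot q^2/\mathcal I$ in place of $V/h^2$.

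\begin{lemma}[Bound from an equivalent score]\label{lem:score}
Let Assumption~\ref{as:marginal} hold, and let $\sigma$ be equivalent to some $\sigma'\in\mathcal R$. If $V\norm\sigma^2<\ip\sigma\psi^2$, then the conclusion of Theorem~\ref{thm:lam} holds for this $V$.
\end{lemma}
\begin{proof}
We may assume that $\sigma'$ is a finite sum of innovation and chain scores. Otherwise replace it by a close approximation and add the approximation error to $\sigma$; by \eqref{eq:window} the strict inequality persists. Apply Lemma~\ref{lem:chain} to the terms of $\sigma'$, with all $u_i$ equal to one scalar $u$.

\emph{The estimand.} By \eqref{eq:expansion} with $M=1$, the marginal density of $P_u$ relative to $F$ is a polynomial in $u$ with bounded coefficients. Thus $F_u(q)=F(q)+uR(q)+O(u^2)$ uniformly, with $R$ continuous. A chain score that involves a site other than $1$ is uncorrelated with $\psi_1$, so $R(\qs)=\ip{\sigma'}\psi=\ip\sigma\psi$. It follows that $\qs_u=\qs-u\ip\sigma\psi/h+o(u)$.

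\emph{A more informative experiment.} Divide time into blocks of length $M$. In addition to $X$, reveal the enlarged innovations $\xi_j=(\eps_s,\zeta_s)_{jM-m<s\le jM}$. The pairs formed by $\xi_j$ and the observations of block $j$ are a stationary one-dependent Markov chain. Its transition density relative to $u=0$ is a polynomial $1+ub_j+u^2b_j'+\cdots$ with bounded coefficients, and $b_j,b_j'$ have conditional mean zero. The initial density is $1+O(u)$. Expanding the logarithm shows that this experiment is locally asymptotically normal, with information $\E b_1^2/M$ per observation. This also gives contiguity.

\emph{Its information.} Let $D$ exceed $m$, the radius in the equivalence, and twice the radius of a window containing $\sigma$ and $\sigma'$. Consider the density of $(\eps_{[1-m,M]},X_{[1,M]})$ and the revealed signs, relative to the original law with independent signs. Expand as in Lemma~\ref{lem:chain}, but average only the unrevealed signs. A surviving monomial now consists of complete chains and of incomplete chains that stop at a revealed sign. The incomplete ones lie within $2D$ of an end of the block.

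At $u=0$ only incomplete chains remain. The density $R_0$ at $u=0$ therefore depends only on variables within $3D$ of the ends. It is bounded below uniformly in $M$, being an average of products of at most $6D$ factors \eqref{eq:emission}. In the derivative at $u=0$, a score far from the ends appears multiplied by $R_0$. There are boundedly many other terms, each of them bounded. The logarithmic derivative is thus
\[
\sum_{t=5D}^{M-5D}\sigma'_{[t]}+O(1),
\]
uniformly in $M$. Up to the bounded score of $\xi_0$, the variable $b_1$ is the conditional expectation of this sum given $(\xi_0,\xi_1,X_{[1,M]})$.

Condition first on these variables together with all $\eps_s$ within $3D$ of the ends. Since $R_0$ is measurable with respect to them, this conditional expectation can be computed under the original law. By equivalence, each $\sigma'_{[t]}$ can then be replaced by $\sigma_{[t]}$. At $u=0$ the pair $(\eps,X)$ has its original law, so Jensen's inequality gives
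\[
\norm{b_1}_2\le\Big\lVert\sum_{t=5D}^{M-5D}\sigma_{[t]}\Big\rVert_2+O(1)=\sqrt M\,\{\norm\sigma+o(1)\}.
\]
Choose $\mathcal I>\norm\sigma^2$ with $V\mathcal I<\ip\sigma\psi^2$, and choose $M$ with $\E b_1^2/M<\mathcal I$. Adjoining independent normal observations with mean proportional to $u$ raises the information to exactly $\mathcal I$. Every $T_n$ is an estimator in this larger experiment, and the minimax theorem gives \eqref{eq:lam}.
\end{proof}

\section{The local asymptotic minimax bound}\label{app:lam}
We prove Theorem~\ref{thm:lam}, and may assume $\Vs>0$. By Lemma~\ref{lem:score}, it suffices to find variables $\sigma$, each equivalent to an element of $\mathcal R$, for which the supremum of $\ip\sigma\psi^2/\norm\sigma^2$ is at least $\Vs$. In case~(b), the innovation score $w$ from the proof of Proposition~\ref{prop:gain}(ii) has ratio $\E w^2=\Vs$. Cases~(a) and (c) remain.

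\subsection{Gaussian copulas}
We use Wick products $\wick{\,\cdot\,}$ of centered Gaussian variables \citep[Chapters~3 and 4]{janson1997}. They are multilinear and factorize over independent groups, and different degrees are orthogonal. The conditional expectation of a Wick product given a Gaussian subspace is the Wick product of the projections.

Let $\gamma$ be the autocovariance sequence of $W$ and $\gamma^*$ its convolution inverse. Since the spectral density is a strictly positive trigonometric polynomial, $\gamma^*$ is summable. Put $W_t^*=\sum_v\gamma_v^*W_{t+v}$.

\emph{Projection in each degree.} For a symmetric finitely supported array $a$ on $\Z^k$, let $\bar a$ be its sum over simultaneous shifts. This is a function on the group $\mathbb G=\Z^k/\Z(1,\ldots,1)$, and
\[
\Big\lVert\sum a(t_1,\ldots,t_k)\,\wick{W_{t_1}\cdots W_{t_k}}\Big\rVert^2=k!\,(\bar a,\gamma^{\otimes k}*\bar a)_{\ell^2(\mathbb G)}.
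\]
Convolution with $\gamma^{\otimes k}$ is a bounded nonnegative operator on $\ell^2(\mathbb G)$, and convolution with $(\gamma^*)^{\otimes k}$ is its bounded inverse. The completion in degree $k$ is therefore the space of symmetric functions in $\ell^2(\mathbb G)$, with an equivalent norm.

Call a tuple connected if its entries form a chain. There are finitely many connected classes in $\mathbb G$. An element $\bar a$ is orthogonal to all disconnected monomials exactly when $\gamma^{\otimes k}*\bar a$ vanishes on the disconnected classes. Equivalently, it is a finite combination of monomials $\wick{W^*_{t_1}\cdots W^*_{t_k}}$ with connected indices.

Let $\nu_k$ be the projection of the degree-$k$ component of $\psi$ on these combinations. Every disconnected monomial is a product of two independent centered factors, and so is $\approx0$. The Hermite expansion of $\psi$ converges in $\norm\cdot$ by \eqref{eq:window}. Hence $\Vs\le\sum_k\norm{\nu_k}^2$. A partial sum $\nu=\sum_{k\le k_0}\nu_k$ satisfies $\ip\nu\psi^2/\norm\nu^2=\sum_{k\le k_0}\norm{\nu_k}^2$. It remains to approximate each connected monomial in $W^*$ by variables equivalent to elements of $\mathcal R$.

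\emph{Approximation.} For small $s>0$, the Fej\'er--Riesz theorem gives a representation $W_t=\sum_{j=0}^m\theta_j\eps_{t-j}+sZ_t$, with independent standard normal sequences $\eps$ and $Z$. Here $Z_t$ is a function of $(X_t,H_t)$. A connected monomial $\wick{Z_{t_1}\cdots Z_{t_k}}$ is a product of centered Hermite polynomials along a chain, so it belongs to $\mathcal R$.

The variable $\eta_t=\eps_t-s^{-1}\sum_j\theta_jZ_{t+j}$ is orthogonal to all of $W$ and to every $\eps_v$ with $v\ne t$. Comparing coefficients gives
\[
Z_t-sW_t^*=\sum_vb_v\eta_{t+v},\qquad b_v=-s\sum_j\theta_j\gamma^*_{v+j}.
\]
Put $Z_t^D=Z_t-\sum_{|v|\le D}b_v\eta_{t+v}$. The variables $Z_t^D$ and $Z_t$ have the same projection on the span of $W$ and the sufficiently distant innovations. Thus $\wick{Z^D_{t_1}\cdots Z^D_{t_k}}$ is local and equivalent to $\wick{Z_{t_1}\cdots Z_{t_k}}$.

As $D\to\infty$, its coefficients in the Wick monomials of $(\eps,Z)$ converge in $\ell^1$ to those of $s^k\,\wick{W^*_{t_1}\cdots W^*_{t_k}}$. Each such monomial has seminorm at most $\sqrt{k!}$, so the convergence also holds in $\norm\cdot$. This proves case~(a).

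\subsection{Noisy finite-state streams}\label{app:finite}
Since $\sum_y\Pp(H_0=y)k(\cdot\mid y)=1$, the function $k$ is bounded above as well as below. By linear independence, each function $w$ of $H_t$ has a unique \emph{decoder} $w^\sharp$ in the span of the $k(\cdot\mid y)$ such that
\[
\E\{w^\sharp(X_t)\mid H_t\}=w(H_t).
\]
Decoders are bounded and linear in $w$, and $1^\sharp=1$. Below, $\ell\to\infty$ is a block length and constants do not depend on $\ell$.

\emph{Step 1: the efficient score on a block.} Write $\Psi_A=\sum_{t\in A}\psi_t$. Let $S$ be the residual from the $L^2$ projection of $\Psi_{[1,\ell]}$ on the closed span of those products \eqref{eq:product} that depend only on $X_{[1,\ell]}$. Put $v=\E S^2=\E(S\Psi_{[1,\ell]})$. Since $S\approx\ell\psi$, inequality \eqref{eq:window} gives
\begin{equation}\label{eq:v}
\frac{\ell^2\Vs}{\ell+m}\le v=O(\ell).
\end{equation}
Condition $S$ successively on the observations in $[1+jm,\ell-jm]$, for $0\le j\le\sqrt\ell$. The increments are orthogonal, so one of them has second moment $O(\sqrt\ell)$. This gives intervals $I=[a,b]$ and $I^+=[a-m,b+m]\subset[1,\ell]$, with $|I|=\ell-O(\sqrt\ell)$, such that
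\begin{equation}\label{eq:increment}
S^+=\E(S\mid X_{I^+}),\qquad S^-=\E(S\mid X_I),\qquad\norm{S^+-S^-}_2=O(\ell^{1/4}).
\end{equation}
The variable $S^+$ is $L^2$-orthogonal to all products \eqref{eq:product} that depend only on $X_{I^+}$.

\emph{Step 2: decoding the ends.} Let $\xi=(\eps_{[a-m,a-1]},\eps_{[b-m+1,b]})$. Given $\xi$, the observations to the left of $I$, in $I$ and to the right of $I$ are three independent groups. For a possible value $e$ of $\xi$, define
\[
D_e=\prod_{s=a-m}^{a-1}\ind(\eps_s=e_s)^\sharp(X_s)\prod_{s=b-m+1}^{b}\ind(\eps_s=e_s)^\sharp(X_{s+m}).
\]
On the left $\eps_s$ is decoded as the newest entry of $H_s$, and on the right as the oldest entry of $H_{s+m}$. The sites used are distinct and lie in $I^+\setminus I$. Hence $\E(D_e\mid\eps,X_I)=\ind(\xi=e)$, and $\sum_eD_e=1$. Define
\[
\sigma_0=\sum_e\ind(\xi=e)\,\frac{\E(S^+D_e\mid X_I)}{\Pp(\xi=e\mid X_I)}.
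\]
The denominators are bounded below, because changing $\xi$ alters at most $2m$ of the factors $k(X_t\mid H_t)$ with $t\in I$. With $S^-$ in place of $S^+$, the formula returns $S^-$. Therefore \eqref{eq:increment} gives
\begin{equation}\label{eq:sigmanorm}
\E\sigma_0^2\le v+O(\ell^{3/4}).
\end{equation}
For every bounded $\varphi$,
\begin{equation}\label{eq:transfer}
\E\{\sigma_0\varphi(\xi,X_I)\}=\E\Big\{S^+\sum_eD_e\varphi(e,X_I)\Big\}.
\end{equation}
In particular, $\E\sigma_0=0$ and $\E(\sigma_0\Psi_I)=\E(S\Psi_I)$. Scores at sites outside $I^+$ are independent of $\sigma_0$, and $\norm{\Psi_{[1,\ell]\setminus I}}_2=O(\ell^{1/4})$. It follows that
\begin{equation}\label{eq:sigmapsi}
\ip{\sigma_0}\psi=v+O(\ell^{3/4}).
\end{equation}

\emph{Step 3: $\E(\sigma_0fg)=0$ for every product \eqref{eq:product}.} If $t<a-m$, then $f$ is independent of $(\sigma_0,g)$. If $t\ge b$, then $g$ is independent of $(\sigma_0,f)$. Otherwise $f$ involves no site to the right of $I$, and $g$ involves none to its left. Integrating out the two outer groups given $\xi$ turns $fg$ into $\varphi_1\varphi_2$.

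The factor $\varphi_1$ depends on the observations in $I$ at times $\le t$, and on the entries $\eps_s$ of the left half of $\xi$ with $s\le t$. The factor $\varphi_2$ depends on the observations in $I$ at times $\ge t+r$, and on the entries $\eps_s$ of the right half with $s>t$. These entries are decoded at sites $s\le t$ and $s+m\ge t+r$, respectively. Since $1^\sharp=1$, the sum in \eqref{eq:transfer} factorizes into a function of the sites $\le t$ and a function of the sites $\ge t+r$. Both depend only on $X_{I^+}$, and their means are $\E f=0$ and $\E g=0$. Their product is orthogonal to $S^+$.

\emph{Step 4: independence restrictions that involve innovations.} Let
\[
\mathbf U=(\eps_{[a-2m,a-m-1]},\ X_{I^+},\ \eps_{[b+1,b+m]}).
\]
Assign the span $\{s\}$ to a coordinate $\eps_s$ and the span $[s-m,s]$ to a coordinate $X_s$. Two groups of coordinates are \emph{separated} if, for some $t$, the spans of one lie in $(-\infty,t]$ and those of the other in $(t,\infty)$. Separated groups are independent. Call a centered variable $\sigma$ \emph{tangent} if
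\begin{equation}\label{eq:tangent}
\E(\sigma fg)=\E(\sigma f)\,\E g+\E f\,\E(\sigma g)
\end{equation}
whenever $f$ and $g$ are products of bounded functions of single coordinates in two separated groups.

We claim that $\sigma_0$ is tangent. Let $f$ belong to the earlier group. Attach each factor of $f$ that depends on an innovation $\eps_s$ to site $s$, and each such factor of $g$ to site $s+m$. All these sites lie outside $I$. Now $f$ occupies sites $\le t$ and $g$ occupies sites $\ge t+r$. At each site $s\notin I$, replace the combined factor $\varphi(X_s,H_s)$ by the decoder of $\E(\varphi\mid H_s)$. This leaves unchanged the conditional means of $f$, $g$ and $fg$ given $(\eps,X_I)$, and hence both sides of \eqref{eq:tangent}. The new factors depend only on observations, so Step~3 gives \eqref{eq:tangent}.

Innovation and chain scores are also tangent. To see this, center $f$ and $g$. If a site of the chain appears in neither group, integrating out its observation gives zero. Otherwise the whole chain lies on one side of $t$, as does any single innovation. The factor on the other side is then independent of the rest and has mean zero.

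\emph{Step 5: $\sigma_0$ is equivalent to an element of $\mathcal R$.} Let $\pi$ be the product of the marginal laws of the coordinates of $\mathbf U$. The law of $\mathbf U$ has a density relative to $\pi$ that is bounded above and below, with bounds that may depend on $\ell$. Write the Hoeffding decomposition as $L^2(\pi)=\bigoplus_A\mathcal H_A$, where $A$ ranges over sets of coordinates. Call a nonempty $A$ \emph{connected} if it does not split into two nonempty separated groups, and put $A^X=\{s:X_s\in A\}$. For connected $A$ and $\varphi\in\mathcal H_A$, define
\[
\sigma_\varphi=\varphi(\mathbf U)\Big/\prod_{s\in A^X}k(X_s\mid H_s).
\]
Either $A$ is a single innovation, or $A^X$ is a chain and each innovation in $A$ is an entry of some $H_s$ with $s\in A^X$. If $\varphi$ is a product of bounded centered factors, $\sigma_\varphi$ is therefore an innovation or chain score. By linearity and $L^2$ continuity, every $\sigma_\varphi$ is tangent and belongs to $\mathcal R$.

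Let $\varphi'\in\mathcal H_{A'}$. Then $\E(\sigma_\varphi\varphi')=0$ unless $A^X\subset(A')^X$, and $\E(\sigma_\varphi\varphi')=\int\varphi\varphi'\,\dd\pi$ if $A^X=(A')^X$. Order the connected sets by $|A^X|$. On the direct sum of the connected $\mathcal H_A$, the bilinear form $\E(\sigma_\varphi\varphi')$ is represented by the identity plus a bounded nilpotent operator, and so it is invertible. Hence some sum $\sigma'=\sum_A\sigma_{\varphi_A}\in\mathcal R$ satisfies $\E\{(\sigma'-\sigma_0)\varphi'\}=0$ for all $\varphi'$ in the connected $\mathcal H_{A'}$.

The difference $\sigma'-\sigma_0$ is tangent. Induction on $|A'|$ using \eqref{eq:tangent} extends this orthogonality to every $\mathcal H_{A'}$. Thus $\E(\sigma'\mid\mathbf U)=\E(\sigma_0\mid\mathbf U)$, and we call this variable $\sigma$. Both $\sigma'$ and $\sigma_0$ are functions of $\mathbf U$ and $\eps_{[a-m,b]}$. Given $\mathbf U$, these innovations are independent of all other innovations and observations. Therefore $\sigma$, $\sigma_0$ and $\sigma'$ are equivalent.

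\emph{Step 6: conclusion.} Shifts of $\mathbf U$ by multiples of $\ell+m$ are independent. Hence $\norm\sigma^2\le(\ell+m)\E\sigma_0^2$ by \eqref{eq:window}. Combining \eqref{eq:v}, \eqref{eq:sigmanorm} and \eqref{eq:sigmapsi},
\[
\frac{\ip\sigma\psi^2}{\norm\sigma^2}\ge\frac{\{v+O(\ell^{3/4})\}^2}{(\ell+m)\{v+O(\ell^{3/4})\}}\ge\Vs-o(1).
\]
This proves case~(c) and completes the proof of Theorem~\ref{thm:lam}.

\section{Unbiased estimation}\label{app:unbiased}
\begin{lemma}[Unbiased estimators of zero]\label{lem:zero}
Let $T$ be a bounded function of $X_1,\ldots,X_n$ with $\E_QT=0$ for all $Q\in\cB$. Then, under every $P\in\cD$, $T$ is centered and $T\approx0$.
\end{lemma}
\begin{proof}
\emph{A polynomial identity.} Write $T=\sum_{A\subset[1,n]}T_A(x_A)$, where $T_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}T(x_{A'},0)$ and the coordinates outside $A'$ are set to zero. Each $T_A$ is bounded and vanishes when one of its arguments is zero. The set $A$ splits into maximal chains $A^1,\ldots,A^k$, whose observations are independent under every $Q\in\cD$.

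Let $\mathcal X$ be the disjoint union of the spaces $(\R\setminus\{0\})^A$, over chains $A\subset[1,n]$ that start at $1$. Let $\mu_Q$ be the finite measure on $\mathcal X$ obtained by restricting the law of $X_A$ to each piece. If $A$ has $k$ maximal chains, translate each of them to start at $1$ and regard $T_A$ as a function on $\mathcal X^k$, extended by zero. Let $t_k$ be the symmetrized sum of these functions. Then
\begin{equation}\label{eq:polynomial}
\E_QT=\sum_{k=0}^n\int t_k\,\dd\mu_Q^{\otimes k}\qquad\text{for all }Q\in\cD.
\end{equation}

\emph{Every $t_k$ vanishes.} Fix a finite set $E\subset\R$ containing $0$. For $E$-valued streams, \eqref{eq:polynomial} is a polynomial in the finitely many masses $\mu_Q(A,x)$, $x\in(E\setminus\{0\})^A$. Apply Lemma~\ref{lem:chain} to the i.i.d.\ uniform law on $E$, with trivial innovations and one chain score
\[
\prod_{t\in A}|E|\{\ind(X_t=x_t)-\ind(X_t=0)\}
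\]
for each $(A,x)$. At $u=0$, the derivative of $\mu_{P_u}(A',x')$ in the direction $(A,x)$ is zero unless $A'$ contains a translate of $A$. If $|A|=|A'|$, it is one for $(A,x)=(A',x')$ and zero otherwise. The Jacobian is thus triangular with unit diagonal. By the inverse function theorem, the vectors $\mu_Q$ with $Q\in\cB$ cover a nonempty open set. The polynomial vanishes there, so its coefficients are zero. Since $E$ was arbitrary, $t_k=0$ everywhere. In particular, $\E_PT=0$.

\emph{Decomposition under $P$.} Take the Hoeffding decomposition of each $T_A$ in its independent arguments $X_{A^1},\ldots,X_{A^k}$. Terms of order at least two are $\approx0$ by Appendix~\ref{app:gain}. Shift each first-order term so that its chain starts at $1$. Before centering, the terms belonging to a given chain $A$ sum to
\[
\ind(X_t\ne0\text{ for all }t\in A)\sum_{k\ge1}k\int t_k(X_A,\cdot)\,\dd\mu_P^{\otimes(k-1)}=0.
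\]
Hence $T\approx0$.
\end{proof}

\begin{lemma}[Variance of a block control]\label{lem:control}
Fix a finite partition of $\R$ and a list length $d_0$. Let $\beta=\sum_if_i\otimes g_i$ be a finite sum, where $f_i(X_0^-)$ and $g_i(X_0^+)$ are centered, and put $c=\beta(X_0^-,X_0^+)$. Form \eqref{eq:control} on $[1,B]$, with $\mathcal T$ and $\mathcal P$ defined by any $d\ge d_0$ such that $d=o(B)$. Then, as $B\to\infty$,
\[
\frac1B\Var\Big\{\sum_{t=1}^B\psi_t-C(\beta)\Big\}\longrightarrow\norm{\psi-c}^2.
\]
\end{lemma}
\begin{proof}
A product of two terms from the second sum in \eqref{eq:control} has mean zero if one of its four lists is at distance at least $r$ from the other three. In the remaining cases the four lists form at most two clusters, which leaves $O(B^2)$ products. Since $|\mathcal T|/|\mathcal P|=O(1/B)$, the subtracted term has variance $O(1)$. The first sum is $\sum_{t\in\mathcal T}c_{[t]}$, and $\mathcal T$ is an interval of length $B-o(B)$.
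\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:unbiased}]
Apply Lemma~\ref{lem:zero} to $T-\ind(X_1\le\qs)$. It gives $T-\tau\approx\psi$, so \eqref{eq:window} yields $(n+m)\Var_P(T)\ge\norm{T-\tau}^2\ge\Vs$.

For sharpness, take any element of $\cC$ and shift its products to $t=0$. Replace their factors by conditional expectations given the cells of a finite partition. As the partition is refined, these converge in $L^2$ on a fixed window. The variables $c$ of Lemma~\ref{lem:control} are therefore $\norm\cdot$-dense in $\cC$. With one block of length $B=n$, the estimator $n^{-1}\{\sum_t\ind(X_t\le\qs)-C(\beta)\}$ is bounded and unbiased on $\cD$. By Lemma~\ref{lem:control}, $n$ times its variance tends to $\norm{\psi-c}^2$.
\end{proof}

\section{Coverage and length of the interval}\label{app:exact}
This appendix proves Theorem~\ref{thm:exact}. Put $c_j=(N-j+1)^{-1/2}$, so that $c_j\le\sqrt{\kappa/J}$.

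\subsection{Exact coverage}
The function $\phi\circ\Phi^{-1}$ is concave. Thus $\Lambda$ is concave, nonnegative and $\kappa$-Lipschitz, and it vanishes at $0$ and $1$. Since $\kappa c_j|Y_j|\le1$, the map $a\mapsto a+c_j\Lambda(a)Y_j$ is nondecreasing and fixes $0$ and $1$. It is also nondecreasing in $Y_j$. By induction, $M_J(q)$ lies in $[0,1]$, is nonincreasing in $p$, and is a nondecreasing right-continuous step function of $q$. Consequently $\widehat q_p$ is nondecreasing in $p$, and
\begin{equation}\label{eq:inverse}
\{\widehat q_p\le q\}=\{M_J(q)\ge U\}.
\end{equation}
Given the pilot and the training blocks, the $Y_j(\qs)$ are independent and centered. Hence $\E M_J(\qs)=1-p$, and \eqref{eq:inverse} gives $\Pp(\qs<\widehat q_p)=p$. Subtracting the cases $p=1-\alpha/2$ and $p=\alpha/2$ gives the coverage.

\subsection{The trained variance}
From now on Assumption~\ref{as:marginal} holds. Let $v_n(\beta)=\Var\{\sum_{t=1}^B\psi_t-C(\beta)\}$, computed with cells cut at the population quantiles of levels $i/2^d$. Lemma~\ref{lem:zero} and \eqref{eq:window} give $v_n(\beta)\ge B^2\Vs/(B+m)$.

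These partitions are nested, and they generate the Borel sets up to $F$-null sets. Any fixed array built on one of them is feasible once $d$ is large. Lemma~\ref{lem:control} and the density argument in the proof of Theorem~\ref{thm:unbiased} therefore give
\begin{equation}\label{eq:minimum}
\frac1B\min_{\max|\beta|\le d}v_n(\beta)\longrightarrow\Vs.
\end{equation}

For large $n$, the array $\beta$ has $2^{2d^2}\le\log n$ entries. By Chebyshev's inequality, with probability tending to one all pilot quantiles are within $n^{-1/5}$ of their targets on the scale of $F$. Replacing them by their targets then changes a block score with probability $O(B2^dn^{-1/5})$.

The training criterion is a quadratic polynomial in $\beta$. Its coefficients are averages of $\lceil\sqrt n\rceil$ conditionally independent variables bounded by a power of $\log n$. By Hoeffding's inequality, they are all within $n^{-1/5}$ of their means with probability tending to one. On these events, the criterion equals $v_n(\beta)+O(n^{-1/6})$ uniformly over feasible $\beta$.

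Condition on a pilot and training blocks in these events. Then
\begin{equation}\label{eq:trained}
\widehat s^{\,2}/B\to\Vs,\qquad\E Y_j(\qs)^2=1+O(n^{-1/6}).
\end{equation}
For fixed $x$, put $q_x=\qs+x\widehat s/(hB\sqrt J)$, so that $q_x-\qs=O(n^{-1/2})$. The variables $Y_j(q_x)$ and $Y_j(\qs)$ differ with probability $O(Bn^{-1/2})$. Hence $y_j=Y_j(q_x)$ are i.i.d.\ with
\begin{equation}\label{eq:moments}
\E y_j=\frac{x+o(1)}{\sqrt J},\qquad\E y_j^2=1+O(n^{-1/6}),\qquad|y_j|\le(\log n)^2.
\end{equation}
Put $S_j=y_1+\cdots+y_j$ and $G_n=J^{-1/2}\sum_jY_j(\qs)$. Lyapunov's theorem gives $G_n\Rightarrow N(0,1)$, and Chebyshev's inequality gives $S_J/\sqrt J=G_n+x+\op(1)$.

\subsection{Tracking the Gaussian test}
Let $x_j=(S_j-z_p\sqrt N)/\sqrt{N-j}$ and $\widetilde M_j=\Phi(x_j)$, so that $\widetilde M_0=1-p$. The function $(t,s)\mapsto\Phi\{(s-z_p\sqrt N)/\sqrt{N-t}\}$ is annihilated by $\partial_t+\frac12\partial_s^2$, and its $k$th derivative in $s$ is $O((N-t)^{-k/2})$. Taylor's formula gives
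\[
\widetilde M_j-\widetilde M_{j-1}=c_j\phi(x_{j-1})y_j+\rho_j,\qquad
\rho_j=\tfrac12c_j^2\phi'(x_{j-1})(y_j^2-1)+O\{c_j^3(\log n)^6\}.
\]
By \eqref{eq:moments}, both $\rho_j^2$ and the conditional mean of $\rho_j$ are $O(c_j^2n^{-1/6})$.

Stop both processes at the first $j$ with $|x_j|>\kappa-1$. Kolmogorov's inequality gives $\max_j|x_j|=O_{\Pp}(\sqrt\kappa)$, so the probability of stopping tends to zero. Before stopping, $\phi(x_j)=\Lambda(\widetilde M_j)$, because $\phi(x)\le(1+|x|)\Phi(-|x|)$. Let $e_j$ be the stopped difference $M_j(q_x)-\widetilde M_j$. Since $|e_j|\le1$ and $\Lambda$ is $\kappa$-Lipschitz,
\[
\E e_j^2\le\{1+C\kappa c_jJ^{-1/2}+C\kappa^2c_j^2\}\,\E e_{j-1}^2+Cc_j^2n^{-1/6}.
\]
We have $\sum_jc_j\le2\sqrt N$ and $\sum_jc_j^2\le\log(1+\kappa)$. Iterating from $e_0=0$ yields
\[
\E e_J^2\le Cn^{-1/6}\log(1+\kappa)\exp\{C\kappa^2\log(1+\kappa)\}\longrightarrow0,
\]
because $\kappa^2\log(1+\kappa)=o(\log n)$.

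\subsection{Endpoints and contiguous alternatives}
We have $x_J=\sqrt\kappa\,\{G_n+x-z_p+\op(1)\}$, and the limit law of $G_n$ has no atoms. Therefore $M_J(q_x)-\ind(x>z_p-G_n)\to0$ in probability. By \eqref{eq:inverse}, the events $\{\widehat q_p\le q_x\}$ and $\{z_p-G_n<x\}$ differ with probability tending to zero. Applying this to finite grids of $x$, and using tightness of $G_n$, gives
\[
\widehat q_p=\qs+\frac{\widehat s}{hB\sqrt J}\,\{z_p-G_n+\op(1)\}.
\]
By \eqref{eq:trained}, the scale factor is $\{\sqrt{\Vs}+o(1)\}/(h\sqrt n)$. This proves \eqref{eq:length}, including the case $\Vs=0$.

By contiguity, \eqref{eq:length} also holds under $Q_n$. Exact coverage holds under each $Q_n$. Hence, for every $p\in(0,1)$,
\[
Q_n\big\{\sqrt n(\widehat q_{1/2}-\qs_n)>-z_p\sqrt{\Vs}/h+\op(1)\big\}=p.
\]
If $\Vs>0$, these identities determine all limiting quantiles as those of $N(0,\Vs/h^2)$. If $\Vs=0$, letting $p$ approach $0$ and $1$ shows that $\sqrt n(\widehat q_{1/2}-\qs_n)\to0$ in probability. This completes the proof of Theorem~\ref{thm:exact}.

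\end{document}
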